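# Partial Order Embedding Is Hard up to Nearly Full Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many Euclidean dimensions an efficient algorithm needs to satisfy $m$ distance comparisons among $n$ objects. McFee and Lanckriet proved that deciding whether one dimension suffices is NP-hard. We show that, for every $\varepsilon>0$, it is NP-hard to distinguish instances that embed in the line from instances that need more than $\max\{n^{1-\varepsilon},m^{1/2-\varepsilon}\}$ dimensions. Both exponents are optimal.

We also show that, for every small $\delta>0$, it is NP-hard to distinguish dimension at most $\delta n$ from dimension at least $(1-\delta)n$, even for triplet comparisons. All reductions are deterministic.

## 1. Introduction

Similarity data often consists of judgments that one pair of objects is closer than another. If the judgments contain no cycle, $n$ objects can be placed in $\mathbb{R}^{n-1}$ so that all of them hold. Such a representation is too large for most purposes, so embedding algorithms try to reduce its dimension.

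McFee and Lanckriet (2009, Theorem 5.1) showed that the minimum cannot be found efficiently unless P = NP, because embeddability in $\mathbb{R}^1$ is NP-hard to decide. Their theorem leaves room for very good approximations. For instance, an efficient algorithm might place any one-dimensional data set in ten dimensions, or in $\sqrt n$.

We rule out such guarantees with two results. The first concerns data that lies on a line: finding an embedding of dimension $n^{1-\varepsilon}$, or $m^{1/2-\varepsilon}$, is NP-hard (Theorem 5.1). Under the Exponential Time Hypothesis, the excluded dimension rises to $n^{1-o(1)}$. For triplet comparisons, in which the two pairs share an object, the same method gives the smaller bound $n^{1/2-\varepsilon}$.

The second result concerns the top of the range. Even for triplets, and even when $\delta n$ dimensions suffice, it is NP-hard to use fewer than $(1-\delta)n$ (Theorem 5.2).

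The main difficulty is that comparisons carry almost no metric information in high dimension. Adding a constant to all squared distances between distinct objects preserves every comparison, so no gadget can force two points to be close, or three points to be collinear. We recover closeness from the bound on the dimension itself, and we design the reduction so that collinearity is never needed.

Section 2 defines the problem and develops the geometric tools. Section 3 converts a constraint system into a partial order. Section 4 builds a suitable constraint system from a Boolean formula. Section 5 proves the hardness results.

### 1.1. Related work

The proof of McFee and Lanckriet (2009) is a reduction from Betweenness (Opatrny, 1979). Peters (2017) proves that recognizing Euclidean preferences, a special kind of triplet instance, is $\exists\mathbb{R}$-complete in each fixed dimension $d\ge2$. These results concern the exact dimension. To our knowledge, no published result excludes even a large constant approximation factor. Arvanitakis et al. (2026) show, under the Unique Games Conjecture, that it is hard to satisfy appreciably more than half of a set of triplets that is nearly realizable on the line. That hardness comes from cycles among the comparisons, whereas all our instances are acyclic.

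Bilu and Linial (2005) and Chatziafratis and Indyk (2024) give instances that need about $n/2$ dimensions. Avdiukhin et al. (2024) show that $O(\sqrt m)$ dimensions always suffice. Together with the bound $n-1$, this shows that the exponents $1$ and $1/2$ in our first result cannot be raised.

Gap hardness is known for rank problems with numerical constraints, including matrix completion (Chawin & Haviv, 2025) and rank minimization over finite fields (Guruswami, Ren & Tang, 2026). Those problems allow exact linear equations, which comparisons do not supply.

Several of our tools are borrowed. Bounding dimension by the rank of a perturbed diagonal matrix is a standard method (Alon, 2009). Lemma 4.1 is the folded Reed–Solomon argument of Guruswami and Rudra (2008), which builds on Parvaresh and Vardy (2005); we use it with large lists, as in Guruswami et al. (2009). Recovering a solution from short, locally consistent lists is the theme of Barto and Kozik (2022), and is closely related to the minimum monotone satisfying assignment problem (see Guruswami, Lin, Ren & Zheng, 2026). Reed–Solomon tables of an assignment also appear in recent hardness proofs for lattice problems (e.g., Hair & Sahai, 2026). Theorem 5.2 starts from the hypergraph vertex cover theorem of Dinur et al. (2005).

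### 1.2. Preliminaries

An *instance* $(\mathcal X,\mathcal C)$ consists of $n$ objects and a directed acyclic graph $\mathcal C$ whose vertices are unordered pairs of objects. Its $m$ edges are the *comparisons*, and its transitive closure is a partial order.

For a map $g:\mathcal X\to\mathbb{R}^d$, write $|xy|=\|g(x)-g(y)\|$. An edge from $\{x,y\}$ to $\{x',y'\}$ requires $|xy|<|x'y'|$, and we denote the edge by this inequality. It is a *triplet* if the two pairs share an object. A map that satisfies all comparisons is an *embedding*. Scaling an embedding achieves any prescribed margins, so margins do not affect the dimension.

Logarithms have base two. The Exponential Time Hypothesis (ETH) implies that 3-SAT on $s$ variables cannot be solved in time $2^{o(s)}$.

## 2. Embedding dimension

### 2.1. Problem statement

Let $\dim(\mathcal C)$ be the least $d\ge1$ for which the instance has an embedding in $\mathbb{R}^d$. We consider the problem of distinguishing $\dim(\mathcal C)\le d_1$ from $\dim(\mathcal C)>d_2$. Hardness of this problem implies hardness of finding an embedding in $\mathbb{R}^{d_2}$ under the promise $\dim(\mathcal C)\le d_1$, since a proposed embedding can be checked. The theorem of McFee and Lanckriet is the case $d_1=d_2=1$.

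### 2.2. A dimension bound

Let $z_1,\dots,z_M$ be objects, divided into $k$ *blocks* of consecutive indices, each containing between $2$ and $L$ objects. For a block $P$ and an index $j$, the *row* $(P,j)$ is the set of pairs $\{z_i,z_j\}$ with $z_i\in P$ and $i<j$. We ignore empty rows. For blocks $P,P'$, with $P$ equal to or earlier than $P'$, the *class* $(P,P')$ is the union of the rows $(P,j)$ with $z_j\in P'$. The $k(k+1)/2$ classes partition the pairs.

Call a map of these objects into $\mathbb{R}^d$ *nested* if, within each class, every pair in an earlier row is shorter than every pair in a later row. A nested map must have either nearly full dimension or distances of very different sizes.

**Lemma 2.1.** *Suppose that a nested map into $\mathbb{R}^d$ has all squared distances at most $\Lambda$, and all squared distances between distinct objects of the same block at least $\rho\ge0$. Then*

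$$(M-k-d)\,\rho\le k(k+1)\sqrt L\,\Lambda .$$

*Proof.* Let $D_{ij}=|z_iz_j|^2$. Form a symmetric matrix $D'$ with zero diagonal by replacing the squared length of each pair by the largest squared length in its row. Let $U$ be the space of all $\xi\in\mathbb{R}^M$ that sum to zero on each block and satisfy $\sum_i\xi_ig(z_i)=0$. Then $\dim U\ge M-k-d$, and for $\xi\in U$,

$$\xi^{\mathsf T}D\xi=-2\Big\|\sum_i\xi_i\,g(z_i)\Big\|^2=0 .$$

Now consider $\xi^{\mathsf T}D'\xi$. Between two different blocks, $D'_{ij}$ depends only on the later index, so these entries contribute zero. Within one block, renumber the objects from $1$, and let $\rho\le\mu_2<\mu_3<\cdots$ be the largest squared lengths in its rows. The corresponding part of $D'$ is

$$\mu_2(\mathbf 1\mathbf 1^{\mathsf T}-I)+\sum_{j\ge3}(\mu_j-\mu_{j-1})(\mathbf 1\mathbf 1^{\mathsf T}-E_j),$$

where $E_j$ is block diagonal, with an all-ones matrix on the first $j-1$ indices and the identity on the rest. Each $E_j$ is positive semidefinite. Hence $\xi^{\mathsf T}(D-D')\xi\ge\rho\|\xi\|^2$ on $U$. If $\Pi$ is the orthogonal projector onto $U$, it follows that

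$$\rho\dim U\le\operatorname{Tr}\big(\Pi(D-D')\big).$$

Define the *spread* of a row as the difference between its largest and smallest squared lengths. Each column of $\Pi$ has norm at most one, so $\sum_{z_i\in P}|\Pi_{ij}|\le\sqrt L$. Thus the row $(P,j)$ contributes at most $2\sqrt L$ times its spread to the trace. Since the map is nested, the spreads in one class sum to at most $\Lambda$. Summing over the classes proves the lemma. □

### 2.3. Constraint gadgets

Nestedness can be enforced by triplets. Let the *template* be the map $z_i\mapsto(-3)^i$. Sort each class by length in the template, and impose the comparison between each two consecutive pairs. We call these the *nesting comparisons*. There are fewer than $M^2$ of them.

In the template, the lengths in row $(P,j)$ are distinct and lie in $[2\cdot3^{j-1},4\cdot3^{j-1}]$. Each class is therefore sorted row by row, and the nesting comparisons force a nested map.

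They are also triplets. Pairs in one row share $z_j$. The longest pair of row $(P,j)$ uses the eligible point of $P$ that lies farthest in the direction opposite to $z_j$. Since $z_{j+1}$ lies in that direction, the shortest pair of row $(P,j+1)$ uses the same point.

A *ruler* is a single block with its nesting comparisons. Its shortest pair is $\{z_1,z_2\}$ and its longest is $\{z_{M-1},z_M\}$.

**Lemma 2.2.** *If $M=K(2d+255)+2$, every embedding of a ruler of $M$ objects in $\mathbb{R}^d$ satisfies $|z_1z_2|\le2^{-K}|z_{M-1}z_M|$.*

*Proof.* Let $L=2d+256$, and let $\rho_j$ be the smallest squared length in row $j$. For $2\le j\le M-L+1$, the $L$ points $z_{j-1},\dots,z_{j+L-2}$ are nested, and their squared distances lie in $[\rho_j,\rho_{j+L-1}]$. Lemma 2.1 gives

$$\rho_{j+L-1}\ge\frac{L-1-d}{2\sqrt L}\,\rho_j\ge\frac{\sqrt L}{4}\,\rho_j\ge4\rho_j .$$

Applying this $K$ times yields $\rho_M\ge4^K\rho_2$. □

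The second gadget says that if one object is far from an origin $o$, then so is one of several others. The *sum gadget* for $(y;y_1,\dots,y_k)$ has new objects $u_i,u_i'$ for $1\le i\le k$. Writing $u_0=y_1$, it imposes the triplets

$$|ou_i'|<|ou_{i-1}|,\qquad |y_iu_i|<|y_iu_i'|\qquad(1\le i\le k),\qquad\text{and}\qquad |oy|<|ou_k| .$$

**Lemma 2.3.** *Every embedding of the sum gadget satisfies $|oy|\le3k\max_i|oy_i|$. Conversely, any placement of $o,y,y_1,\dots,y_k$ with all $|oy_i|>0$ and $|oy|\le2\max_i|oy_i|$ extends to an embedding of the gadget in the same space.*

*Proof.* Identify objects with their positions and put $o=0$. The triangle inequality gives

$$\|u_i\|\le\|y_i\|+|y_iu_i'|\le2\|y_i\|+\|u_{i-1}\| ,$$

which proves the first claim.

For the converse, let $e_i=y_i/\|y_i\|$ and $\eta=\|y_1\|/(4k)$, and set

$$u_i'=-(\|u_{i-1}\|-\eta)\,e_i,\qquad u_i=(\|u_{i-1}\|+2\|y_i\|-2\eta)\,e_i .$$

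By induction, $\|u_i\|=\|y_1\|-2i\eta+2\sum_{j\le i}\|y_j\|\ge2\eta$. Thus $\|u_i'\|=\|u_{i-1}\|-\eta$ and $|y_iu_i|=|y_iu_i'|-\eta$. Finally, $\|u_k\|>2\max_i\|y_i\|\ge\|y\|$. □

## 3. From constraint systems to partial orders

A *constraint system* has a finite set of variables, each with a nonempty domain of size at most $q$, and a *width* $w\ge1$. A *cell* $\alpha$ assigns values to a set of at most $w$ variables, called its *scope*. We write $|\alpha|$ for the size of the scope, and $\beta\subseteq\alpha$ if $\beta$ is a restriction of $\alpha$. Some nonempty cells are marked *forbidden*. A *solution* is an assignment to all variables that contains no forbidden cell.

An embedding of low dimension will yield the following weaker object. Throughout, $\theta=1/(3q)$.

**Definition 3.1.** For integers $T,d\ge1$, a *$(T,d)$-profile* is a function $\nu$ from cells to $[0,1]$ with the following properties.

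- **(P1)** $\nu(\emptyset)=1$, and $\nu(\alpha)\le\nu(\beta)$ whenever $\beta\subseteq\alpha$.
- **(P2)** If $|\alpha|<w$ and the variable $v$ is outside the scope of $\alpha$, then some extension $\alpha'$ of $\alpha$ to $v$ has $\nu(\alpha')\ge\theta\nu(\alpha)$.
- **(P3)** Every forbidden cell has $\nu(\alpha)<\theta^T$.
- **(P4)** For each scope, at most $d+1$ cells with that scope have $\nu(\alpha)\ge\theta^T$.

### 3.1. Construction

Fix a constraint system with $Z$ cells, and integers $T,d\ge1$. Let $K$ be the least positive integer such that

$$\tau:=2^{1-K}<\frac{\theta^{2T}}{7d+8}, \tag{1}$$

and let $M=K(2d+255)+2$.

Create an origin $o$ and an object $a_\alpha$ for each cell. For each nonempty cell, create three more objects $b_\alpha^-,b_\alpha,b_\alpha^+$. Impose the following comparisons.

- **(C1)** $|oa_\alpha|<|oa_\beta|$ whenever $\beta$ is obtained from $\alpha$ by deleting one variable.
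- **(C2)** For each $\alpha$ with $|\alpha|<w$ and each variable $v$ outside its scope, add a sum gadget for $(a_\alpha;a_{\alpha_1},\dots,a_{\alpha_k})$, where $\alpha_1,\dots,\alpha_k$ are the extensions of $\alpha$ to $v$.
- **(C3)** For each nonempty $\alpha$, require $|a_\alpha o|<|a_\alpha b_\alpha^+|$. For each other cell $\beta$ with the same scope, require
$$|a_\beta b_\alpha^-|<|a_\beta b_\alpha|<|a_\beta b_\alpha^+| .$$

Declare the following pairs *short*: $(o,a_\alpha)$ for each forbidden $\alpha$, and both $(a_\alpha,b_\alpha)$ and $(b_\alpha^-,b_\alpha^+)$ for each nonempty $\alpha$.

- **(C4)** Add a ruler $z_1,\dots,z_M$, and require $|z_{M-1}z_M|<|z_Ma_\emptyset|$ and $|oz_M|<|oa_\emptyset|$.
- **(C5)** For each short pair $(x,y)$, require $|xy|<|z_1z_2|$.

This is the *general instance*. Its size satisfies

$$M\le n=O(wZ+M),\qquad m=O(wZ+Z^2+M^2). \tag{2}$$

Only the comparisons in (C5) fail to be triplets. In the *triplet instance*, each short pair $(x,y)$ receives its own copy of (C4), in which $z_1$ is the object $x$, and (C5) refers to that copy. This instance has $O(Z(w+M))$ objects. The next two lemmas apply to both instances.

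### 3.2. Embedding in the line

**Lemma 3.1.** *The comparisons are acyclic. If the constraint system has a solution, they can be satisfied in $\mathbb{R}^1$.*

*Proof.* Take any assignment to all variables, and call a cell *true* if the assignment contains it and *false* otherwise. Let $B=6w\cdot3^M$. For a cell $\alpha$, write $\lambda=w+1-|\alpha|\ge1$. Place $o$ at $0$ and the objects of $\alpha$ as follows.

| | $a_\alpha$ | $b_\alpha^-$ | $b_\alpha$ | $b_\alpha^+$ |
|---|---|---|---|---|
| $\alpha$ true | $\lambda B$ | $-\lambda B+2\lambda+1$ | $\lambda B$ | $-\lambda B$ |
| $\alpha$ false | $\lambda$ | $-1$ | $-2$ | $-3$ |

Restrictions of true cells are true, so (C1) holds. A true cell has a true extension to each new variable, and consecutive values of $\lambda$ differ by a factor of at most two. Lemma 2.3 therefore places the new objects of (C2) on the line.

The first comparison of (C3) holds because $b_\alpha^+<0<a_\alpha$. If $\alpha$ is false, the other two hold because $a_\beta>0$. If $\alpha$ is true, then $\beta$ is false and $a_\beta=\lambda$. The three distances are then

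$$\lambda B-\lambda-1<\lambda B-\lambda<\lambda B+\lambda .$$

Place each ruler at $z_i=z_1+w((-3)^i+3)$, taking $z_1=0$ in the general instance. This is a scaled and shifted template. In both instances $|z_1|\le wB$. Moreover, $|z_1z_M|$ and $|z_{M-1}z_M|$ are at most $B/3$, while $a_\emptyset=(w+1)B$. Thus (C4) holds.

Finally, $|z_1z_2|=12w$. Every short pair has length at most $2w+1$, except a pair $(o,a_\alpha)$ for which $\alpha$ is both forbidden and true. A solution therefore gives an embedding.

For an arbitrary assignment, we have satisfied all comparisons except possibly those of the form $|oa_\alpha|<|z_1z_2|$ with $\alpha$ forbidden. Any cycle must use one of these. Following comparisons backwards from $\{o,a_\alpha\}$, where $\alpha\ne\emptyset$, reaches only pairs $\{o,a_\beta\}$ with $\beta\supseteq\alpha$ and pairs $\{o,u_1'\}$ from sum gadgets. It never reaches a ruler pair, so there is no cycle. □

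### 3.3. Embeddings in $\mathbb{R}^d$

**Lemma 3.2.** *If the instance has an embedding in $\mathbb{R}^d$, then the constraint system has a $(T,d)$-profile.*

*Proof.* Scale the embedding $g$ so that $|oa_\emptyset|=1$, and set $\nu(\alpha)=|oa_\alpha|$. Property (P1) follows from (C1), and (P2) follows from Lemma 2.3.

By (C4), each ruler satisfies $|z_{M-1}z_M|<|z_Ma_\emptyset|\le2$. Lemma 2.2 and (C5) then show that every short pair has length less than $\tau$. This gives (P3).

For (P4), associate with each nonempty cell the affine function

$$\psi_\alpha(y)=\|y-g(b_\alpha^+)\|^2-\|y-g(b_\alpha)\|^2\qquad(y\in\mathbb{R}^d).$$

Let $\beta\ne\alpha$ have the same scope. By (C3),

$$0<|a_\beta b_\alpha^+|-|a_\beta b_\alpha|<|a_\beta b_\alpha^+|-|a_\beta b_\alpha^-|\le|b_\alpha^-b_\alpha^+|<\tau .$$

Also, $|a_\beta b_\alpha|\le\nu(\beta)+\nu(\alpha)+|a_\alpha b_\alpha|\le2+\tau$. Hence

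$$0<\psi_\alpha(g(a_\beta))\le\tau(4+3\tau)\le7\tau. \tag{3}$$

On the other hand, $|a_\alpha b_\alpha^+|>\nu(\alpha)$ and $|a_\alpha b_\alpha|<\tau$, so

$$\psi_\alpha(g(a_\alpha))\ge\nu(\alpha)^2-\tau. \tag{4}$$

Suppose that $d+2$ cells with one scope have $\nu\ge\theta^T$. By (1), (3) and (4), the matrix $\big(\psi_\alpha(g(a_\beta))\big)$ indexed by these cells is strictly diagonally dominant, and so has rank $d+2$. This is impossible, because the affine functions on $\mathbb{R}^d$ form a space of dimension $d+1$. □

## 4. Encoding a formula

We now build a constraint system that has a profile only if a given formula is satisfiable, and whose number of cells is only slightly larger than $d$.

### 4.1. The constraint system

Let $\varphi$ be a 3-CNF formula on $x_1,\dots,x_s$, with no empty or repeated clauses, and let $r\ge6$ be an integer. Put $N=2rs$. Choose a prime $p$ with $N^r<p\le2N^r$, and a generator $\gamma$ of $\mathbb{F}_p^*$. Set

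$$q=p^r\le N^{r^2+r},\qquad \ell=N^{r^2-3r},\qquad d=N^{r^5-5r^4},$$

$$h=3r^2,\qquad t=r^3,\qquad w=t+2h+3,\qquad J=h+3+s(h+1),\qquad T=Jt .$$

For $f\in\mathbb{F}_p[X]$ and $c\in\mathbb{F}_p^*$, the *window* of $f$ at $c$ is

$$W_c(f)=\big(f(c),f(\gamma c),\dots,f(\gamma^{r-1}c)\big)\in\mathbb{F}_p^r .$$

For a binary string $\sigma=\sigma_1\cdots\sigma_j$, we write $W_c(\sigma)$ for the window of $\sum_{i\le j}\sigma_iX^{i-1}$. The prefix of length $i$ is denoted $\sigma_{\le i}$.

The system has the Boolean variables $x_1,\dots,x_s$ and *window variables* $y_{j,c}\in\mathbb{F}_p^r$, for $0\le j\le s$ and $c\in\mathbb{F}_p^*$. Its constraints are the clauses of $\varphi$ and the equations

$$y_{0,c}=0,\qquad y_{j,c}=y_{j-1,c}+x_j\,W_c(X^{j-1})\qquad(1\le j\le s). \tag{5}$$

For each constraint, we forbid the violating assignments to its variables. A satisfying assignment $\sigma$ of $\varphi$ gives a solution, with $y_{j,c}=W_c(\sigma_{\le j})$.

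There are $R\le(s+1)p\le N^{r+1}$ variables, so the number of cells is

$$Z\le(Rq+1)^w\le N^{(r^2+2r+2)(r^3+6r^2+3)}\le d^{1+O(1/r)}. \tag{6}$$

Here and below, the constants in $O(\cdot)$ are absolute.

### 4.2. Short lists of windows

The first lemma is due to Guruswami and Rudra (2008). We include the proof for our parameters.

**Lemma 4.1.** *For each $c\in\mathbb{F}_p^*$, let $S_c\subseteq\mathbb{F}_p^r$ have size at most $\ell$. At most $q$ polynomials $f$ of degree less than $s$ satisfy $W_c(f)\in S_c$ for at least $N^{r-1}$ values of $c$.*

*Proof.* Let $\Delta=N^{r-2}$. Since

$$(p-1)\ell<2N^{r^2-2r}\le\Delta^{r+1},$$

there is a nonzero polynomial $Q(X,Y_1,\dots,Y_r)$, of degree less than $\Delta$ in each variable, that vanishes on every set $\{c\}\times S_c$. For $f$ as in the statement, the polynomial

$$Q\big(X,f(X),f(\gamma X),\dots,f(\gamma^{r-1}X)\big)$$

has degree less than $\Delta rs\le N^{r-1}$ and at least $N^{r-1}$ roots. It is therefore zero.

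The polynomial $X^{p-1}-\gamma$ is irreducible over $\mathbb{F}_p$ (Guruswami & Rudra, 2008, Lemma 3.5). In the field $\mathbb{F}_p[X]/(X^{p-1}-\gamma)$ we have $X^p=\gamma X$, and hence $f(\gamma^iX)=f(X)^{p^i}$. Thus $f$ is a root of

$$Q^*(Y)=Q\big(X,Y,Y^p,\dots,Y^{p^{r-1}}\big).$$

Because $\Delta\le p-1$, distinct monomials in $Y_1,\dots,Y_r$ become distinct powers of $Y$, and their nonzero coefficients stay nonzero in this field. So $Q^*$ is nonzero, and its degree is less than $p^r=q$. Distinct polynomials of degree less than $s\le p-1$ are distinct field elements, which proves the bound. □

The next lemma shows that a few windows identify a string, provided all its prefixes have windows in short lists.

**Lemma 4.2.** *For $1\le j\le s$ and $c\in\mathbb{F}_p^*$, let $S_{j,c}\subseteq\mathbb{F}_p^r$ have size at most $\ell$. There is a set $C\subseteq\mathbb{F}_p^*$ with $|C|\le h$ such that $\sigma\mapsto(W_c(\sigma))_{c\in C}$ is injective on the strings $\sigma\in\{0,1\}^s$ that satisfy*

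$$W_c(\sigma_{\le j})\in S_{j,c}\qquad\text{for all } 1\le j\le s\text{ and }c\in C. \tag{7}$$

*Proof.* Let $\mathcal L_0$ contain only the empty string. For $j\ge1$, let $\mathcal L_j$ contain the strings $\sigma\in\{0,1\}^j$ with $W_c(\sigma)\in S_{j,c}$ for at least $N^{r-1}$ values of $c$. Lemma 4.1 gives $|\mathcal L_j|\le q$.

Form $C$ from $h$ independent uniform samples of $\mathbb{F}_p^*$. There are two kinds of bad event:

1. A string $\sigma\in(\mathcal L_{j-1}\times\{0,1\})\setminus\mathcal L_j$ has $W_c(\sigma)\in S_{j,c}$ for all $c\in C$.
2. Two distinct strings in $\mathcal L_s$ have equal windows at all $c\in C$.

For a fixed string or pair of strings, fewer than $N^{r-1}$ of the $p-1\ge N^r$ choices of $c$ have the stated property. The total probability of the bad events is therefore at most

$$(2sq+q^2)N^{-h}\le N^{1+2r^2+2r-3r^2}<1 .$$

Fix $C$ for which none occurs. If $\sigma$ satisfies (7), then the absence of the first kind gives $\sigma_{\le j}\in\mathcal L_j$ by induction on $j$. The absence of the second kind gives injectivity. □

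### 4.3. Decoding a profile

**Lemma 4.3.** *If the system of Section 4.1 has a $(T,d)$-profile, then $\varphi$ is satisfiable.*

*Proof.* Let $\nu$ be the profile. We first find a cell relative to which every window variable has a short list of values. For a cell $\alpha$ with $|\alpha|<t$ and a window variable $y$ outside its scope, let

$$S(\alpha,y)=\{a:\ \nu(\alpha\cup\{y\mapsto a\})\ge\theta^J\nu(\alpha)\}.$$

We claim that some $\alpha$ with $|\alpha|<t$ and $\nu(\alpha)\ge\theta^{J|\alpha|}$ has $|S(\alpha,y)|\le\ell$ for every such $y$.

Suppose not. Grow a tree of depth $t$ from the empty cell. At each node $\alpha$, choose $y$ with $|S(\alpha,y)|>\ell$, and take the corresponding extensions as children. There are at least $\ell^t$ leaves, all with $\nu\ge\theta^{Jt}=\theta^T$. At most $R^t$ sequences of variables occur along root-to-leaf paths, so some sequence is shared by at least

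$$(\ell/R)^t\ge N^{r^5-4r^4-r^3}>d+1$$

leaves. These leaves are distinct cells with the same scope, contrary to (P4). This proves the claim.

Fix such an $\alpha$. Let $S_{j,c}=S(\alpha,y_{j,c})$ if $y_{j,c}$ is outside the scope of $\alpha$, and let $S_{j,c}=\{\alpha(y_{j,c})\}$ otherwise. Call a cell $\beta\supseteq\alpha$ *live* if $\nu(\beta)\ge\theta^J\nu(\alpha)$. This threshold is at least $\theta^T$. By (P1) and (P3), a live cell contains no forbidden cell, and any value it gives to $y_{j,c}$ lies in $S_{j,c}$.

Take $C$ from Lemma 4.2, and write $\mathcal Y_j=\{y_{j,c}:c\in C\}$. Use (P2) at most $h$ times to extend $\alpha$ to a cell $\beta$ that also assigns $\mathcal Y_s$. We keep $\beta$ fixed from now on.

Let $\kappa$ be any clause. Use (P2) at most three times to extend $\beta$ to the variables of $\kappa$, and call the result $\beta_s$. For $j=s,s-1,\dots,1$, do the following.

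1. Use (P2) at most $h+1$ times to extend $\beta_j$ to $x_j$ and $\mathcal Y_{j-1}$. Record the value of $x_j$ as $\sigma_j$.
2. Restrict the extended cell to $\mathcal Y_{j-1}$, the scope of $\alpha$, and the variables of $\kappa$. Call the result $\beta_{j-1}$.

Each cell in this process assigns at most $(t-1)+3+2h+1=w$ variables. Restriction does not decrease $\nu$, and at most $h+3+s(h+1)=J$ extensions are made starting from $\alpha$. All these cells are therefore live.

Consequently, $\beta_0$ and the extended cells of step 1 obey (5). Induction on $j$ gives

$$W_c(\sigma_{\le j})=\beta_j(y_{j,c})\in S_{j,c}\qquad(1\le j\le s,\ c\in C).$$

So $\sigma$ satisfies (7), and $W_c(\sigma)=\beta(y_{s,c})$ for all $c\in C$. By Lemma 4.2, these conditions determine $\sigma$. Since they do not involve $\kappa$, every clause leads to the same string.

The variables of $\kappa$ keep their values throughout the process for $\kappa$, so $\sigma$ agrees with the live cell $\beta_s$ on them. Thus $\sigma$ satisfies $\kappa$. As this holds for every clause, $\sigma$ satisfies $\varphi$. □

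## 5. Hardness beyond $\mathbb{R}^1$

### 5.1. Instances on the line

Combining the two constructions gives the following reduction.

**Lemma 5.1.** *Given a 3-CNF formula $\varphi$ on $s$ variables and an integer $r\ge6$, let $d=(2rs)^{r^5-5r^4}$. In time $d^{O(1)}$ one can construct*

- *an instance with $d\le n\le d^{1+O(1/r)}$ and $m\le d^{2+O(1/r)}$, and*
- *a triplet instance with $n\le d^{2+O(1/r)}$.*

*Both have dimension $1$ if $\varphi$ is satisfiable, and dimension greater than $d$ otherwise.*

*Proof.* Apply Section 3.1 to the system of Section 4.1. The numbers $w$, $T$, $\log q$ and $\log d$ are all at most $N^{O(1)}$. By (1), so is $K$. Hence

$$d\le M\le dN^{O(1)}\le d^{1+O(1/r)} .$$

The size bounds follow from (2), (6) and the count of objects in the triplet instance. The prime $p$, the generator $\gamma$, the cells and the comparisons can all be found by enumeration in time $d^{O(1)}$. The set $C$ of Lemma 4.2 is used only in the analysis.

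If $\varphi$ is satisfiable, Lemma 3.1 gives an embedding in the line. If there is an embedding in $\mathbb{R}^d$, Lemmas 3.2 and 4.3 show that $\varphi$ is satisfiable. □

**Theorem 5.1.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish*

$$\dim(\mathcal C)=1\qquad\text{from}\qquad\dim(\mathcal C)>\max\{n^{1-\varepsilon},\,m^{1/2-\varepsilon}\}.$$

*For triplet instances, it is NP-hard to distinguish $\dim(\mathcal C)=1$ from $\dim(\mathcal C)>n^{1/2-\varepsilon}$.*

*Proof.* In Lemma 5.1, fix $r$ large enough that each stated threshold is at most $d$. For fixed $r$, the reduction runs in polynomial time. □

In particular, approximating $\dim(\mathcal C)$ within a factor $n^{1-\varepsilon}$ is NP-hard. Letting $r$ grow narrows the remaining gap.

**Corollary 5.1.** *Assume ETH, and fix $\mu\in(4/5,1)$. No polynomial-time algorithm distinguishes $\dim(\mathcal C)=1$ from $\dim(\mathcal C)>n/2^{(\log n)^\mu}$.*

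*Proof.* For large $s$, take $r=\lfloor s^{1/6}\rfloor$ in Lemma 5.1. Then $\log d=\Theta(r^5\log r)=o(s)$, and

$$\log(n/d)=O(r^4\log r)=o\big((\log n)^\mu\big).$$

The threshold is therefore less than $d$, and the algorithm would decide 3-SAT in time $d^{O(1)}=2^{o(s)}$. □

### 5.2. Instances of linear dimension

With a weaker promise, the lower bound reaches almost all $n$ dimensions. We reduce from vertex cover in hypergraphs, where a *cover* is a set of vertices that meets every edge.

**Fact 5.1** (Dinur et al., 2005). *For every $k\ge3$ and $\varepsilon>0$, the following is NP-hard. Given a $k$-uniform hypergraph with nonnegative rational vertex weights summing to one, distinguish the case that some cover has weight at most $1/(k-1)+\varepsilon$ from the case that every cover has weight at least $1-\varepsilon$.*

**Theorem 5.2.** *For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $\dim(\mathcal C)\le\delta n$ from $\dim(\mathcal C)\ge(1-\delta)n$, even for triplet instances.*

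*Proof.* Choose $k$ and $\varepsilon$ so that the two thresholds of Fact 5.1 are at most $\delta/2$ and at least $1-\delta/2$. Let $(V,E)$ be the hypergraph and $\omega$ its weights. Let $L=A(|V|+|E|)^4$, where the integer $A$ depends only on $k$ and $\delta$ and is large enough that

$$3|V|+2k|E|+2+36k^2|V|(|V|+1)\sqrt{L+2}\le\delta L/4. \tag{8}$$

Create objects $o$ and $e$. For each vertex $v$, create a block of $L_v=\lceil\omega(v)L\rceil+2$ objects, and call its first two objects $y_v$ and $y_v'$. List all block objects, block by block, as $z_1,\dots,z_M$. Impose the following triplets:

- the nesting comparisons for these blocks;
- $|oz_i|<|oe|$ for every $i$;
- $|y_vo|<|y_vy_v'|$ for every vertex $v$;
- a sum gadget for $(e;y_{v_1},\dots,y_{v_k})$ for every edge $\{v_1,\dots,v_k\}$.

The construction has polynomial size, and (8) gives $L\le n\le(1+\delta/4)L$.

Suppose that $V'$ is a cover. Put $o$ at the origin and $e$ at $(2,0,\dots,0)$. Give $z_i$ the first coordinate $3^{-M}(-3)^i$. If its block belongs to a vertex of $V'$, also give it the value $1$ in a coordinate of its own. All remaining coordinates are zero.

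Within each class, the squared lengths are those of a scaled template plus a constant, so the nesting comparisons hold. We also have $|oz_i|\le\sqrt2<2$. If $y_v=z_i$, and $\chi\in\{0,1\}$ indicates whether $v\in V'$, then

$$|y_vo|^2=9^{i-M}+\chi<16\cdot9^{i-M}+2\chi=|y_vy_v'|^2 .$$

Every edge contains a vertex with $|oy_v|\ge1$, so Lemma 2.3 places the sum gadgets without using new dimensions. Taking $V'=V$ shows that the comparisons are always acyclic. If some cover has weight at most $\delta/2$, we obtain

$$\dim(\mathcal C)\le1+\sum_{v\in V'}L_v\le\delta L/2+3|V|+1\le\delta n .$$

Conversely, take an embedding in $\mathbb{R}^d$, scaled so that $|oe|=1$. By Lemma 2.3, the set $V'=\{v:|oy_v|\ge1/(3k)\}$ is a cover. The shortest pair in the block of $v$ is $\{y_v,y_v'\}$, so for $v\in V'$ all squared distances in this block are at least $1/(9k^2)$. All squared distances between block objects are at most $4$. Lemma 2.1, applied to the blocks of $V'$, gives

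$$d\ge\sum_{v\in V'}(L_v-1)-36k^2|V|(|V|+1)\sqrt{L+2}\ge\omega(V')L-\delta L/4 .$$

If every cover has weight at least $1-\delta/2$, then

$$d\ge(1-3\delta/4)L\ge(1-\delta)(1+\delta/4)L\ge(1-\delta)n .\qquad\square$$

## 6. Conclusion

Unless P = NP, knowing that a partial order comes from points on a line does not allow an efficient algorithm to improve the exponent in either general dimension bound, $n-1$ or $O(\sqrt m)$. Under the weaker promise that $\delta n$ dimensions suffice, it cannot even get below $(1-\delta)n$.

Two cases are not settled here. We do not know whether the hardness for instances on the line extends to $\Omega(n)$ dimensions, or whether the exponent $1/2$ for triplet instances on the line can be raised. Our line embeddings also use exponentially large ratios of distances, so better guarantees may be possible for data with a bounded range of scales.
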